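# Dense Pressure Data Identify a Log-Normal Coefficient up to Scale in the Cube, but Not in the Square

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask where the posterior distribution goes, as the number of pressure observations tends to infinity, in the standard flow cell problem with a log-normal prior. The forward map is far from injective, since the coefficient can be multiplied by any positive function that is constant along streamlines. We show that the fate of this ambiguity depends on the dimension. In the unit cube, under a Matérn prior with differentiable samples, it disappears almost surely. The pressure determines the coefficient up to a constant factor, and the posterior converges to an explicit one-dimensional Gaussian measure. In the unit square it survives, for every Matérn prior and for the separable exponential covariance. The limiting posterior is then infinite-dimensional, and the values of the coefficient at any finite set of outflow points have a joint density under it.

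## 1 Introduction

The permeability of a porous medium is hard to measure directly and is usually inferred from the pressure. In the Bayesian treatment, a Gaussian prior is placed on its logarithm, and predictions are expectations under the posterior. It matters for such predictions which part of the prior uncertainty can be removed by collecting more data, and which part is permanent.

Scheichl, Stuart and Teckentrup [18] compute posterior expectations as ratios $Q/Z$ of two prior expectations. Their test case is the *flow cell*: a unit pressure drop is imposed across a square, there is no source, and the quantity of interest is the outflow. In [18, Section 6.2] they increase the number $m$ of pressure observations, anticipating that the posterior will concentrate. This suggests a question that we have not found in the literature: *what do the posterior and the ratio $Q/Z$ converge to as $m\to\infty$?*

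Posterior consistency for elliptic problems was proved in [11, 21] by combining regression estimates with deterministic stability estimates. These need hypotheses that make the forward map injective, such as a positive source and known boundary values of the coefficient. The flow cell has neither. The coefficient satisfies a transport equation along streamlines, and the classical uniqueness theory asks for one additional datum on each of them [17, 20]. Geostatistical work such as [9] studies the information in pressure data through the linearised equation.

We treat the nonlinear problem with an untruncated prior, from which the true coefficient is drawn. Constant factors can never be recovered, and for $d=1$ they are trivially the only ambiguity. Our main conclusion is that for $d=2$ an infinite-dimensional ambiguity remains (Theorem 4.5), whereas for $d=3$ only the constant factor does (Theorem 3.5). The two-dimensional result covers all Matérn priors and the covariance used in [18]. The three-dimensional result covers Matérn smoothness $\nu>1$.

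In the cube, we reconstruct the missing boundary data from the fine structure of the pressure near the outflow face. At scale $h$, the tangential gradient of the log-coefficient produces a correlation of size $h$. Averaging over the face measures it with an error of size $h^{(d-1)/2}$. For $d=3$ every dyadic scale therefore contributes a fixed amount of information. This is in the spirit of Anderes' estimation of Matérn parameters for $d>4$ [1] and of single-realisation inverse scattering [14]. Those works recover features of the law of a random field, while here the unknown is the realisation itself.

In the square, the directions that leave the pressure unchanged depend on the coefficient and just miss the regularity of the Cameron–Martin space. We show that their rough part is an almost skew-symmetric operator applied to white noise, so that one can still integrate by parts. The use of such cancellations goes back to tangent processes on Wiener space [8, 13] and appears in quasi-invariance results for Hamiltonian equations [19]. We extract the rough part with paraproducts, as in [7, 12].

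Section 2 sets up the problem and reduces it to conditioning on the whole pressure field. Sections 3 and 4 treat the cube and the square, and Section 5 lists what remains open. Appendix A contains the additional argument for the separable covariance.

## 2 The Bayesian Inverse Problem

### 2.1 Model Elliptic Problem

Let $D=(0,1)^d$, $u\in C(\overline D)$ and $k=e^u$. We denote by $p=\mathcal G(u)\in H^1(D)$ the weak solution of
$$-\nabla\cdot(k\nabla p)=0\ \text{ in }D,\qquad p|_{x_1=0}=0,\qquad p|_{x_1=1}=1, \tag{2.1}$$
with zero Neumann conditions on the other faces. For $d=2$ this is the mirror image of the example in [18]. The outflow face is $\Gamma=\{0\}\times(0,1)^{d-1}$, and the outflow is $\phi(u)=\int_Dk|\nabla p|^2\le\int_Dk$. For constants $s$ we have $\mathcal G(u+s)=\mathcal G(u)$ and $\phi(u+s)=e^s\phi(u)$. If $d=1$, then $k=\phi/p'$.

Put $D_\delta=[0,1]\times[\delta,1-\delta]^{d-1}$. A map between Banach spaces is called *smooth* if it is infinitely Fréchet differentiable.

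**Lemma 2.1.** *Let $\alpha>0$ be a non-integer and $0<\delta<1/2$.*

1. *The map $\mathcal G:C(\overline D)\to H^1(D)$ is smooth, and $\|D\mathcal G(u)\|\le Ce^{C\|u\|_\infty}$.*
2. *It is smooth from $C^\alpha(\overline D)$ into $C^1(\overline D)$ and into $C^{1+\alpha}(D_\delta)$.*
3. *If $u\in C^\alpha(\overline D)$, then $\partial_1p>0$ on $\Gamma$.*
4. *If $w\in C^1(\overline D)$ and $\nabla w\cdot\nabla p=0$, then $\mathcal G(u+w)=\mathcal G(u)$.*

*Proof.* Part 1 follows from the Lax–Milgram lemma and the implicit function theorem.

Each derivative of $p$ with respect to $u$ solves (2.1) with homogeneous boundary conditions and a right-hand side in divergence form, built from $k$, the directions and the gradients of lower derivatives. Schauder estimates [10] on nested slabs bound all these derivatives in $C^{1+\alpha}(D_\delta)$, locally uniformly in $u$. After reflection in the faces, interior estimates bound them in $C^{1+\min(\alpha,1/2)}(\overline D)$. Taylor's formula then gives part 2.

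Part 3 is Hopf's lemma, which holds for divergence form equations with Hölder coefficients [2]. For part 4, every test function $v$ satisfies $\int ke^w\nabla p\cdot\nabla v=\int k\nabla p\cdot\nabla(e^wv)=0$. ∎

The next lemma is a version of the classical uniqueness theorem.

**Lemma 2.2.** *If $u,u'\in C^1(\overline D)$ agree on $\Gamma$ and $\mathcal G(u)=\mathcal G(u')$, then $u=u'$.*

*Proof.* Let $w=u'-u$. Subtracting the equations $\Delta p+\nabla u\cdot\nabla p=0$ and $\Delta p+\nabla u'\cdot\nabla p=0$ gives $\nabla w\cdot\nabla p=0$. The function $(1-p)w^2$ vanishes on both Dirichlet faces. Testing (2.1) with it gives $\int_Dk|\nabla p|^2w^2=0$. A solution of $|\Delta p|\le C|\nabla p|$ that is constant on a ball is constant in $D$ [3]. Hence $\{\nabla p\ne0\}$ is dense, and $w=0$. ∎

### 2.2 Gaussian Priors

The prior $\mu_0$ is the law on $C(\overline D)$ of a centred stationary Gaussian field on $\mathbb R^d$. The *Matérn prior* of smoothness $\nu>0$ has covariance function
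$$c(x)=c_*\int_{\mathbb R^d}e^{i\xi\cdot x}(\kappa^2+|\xi|^2)^{-\nu-d/2}\,d\xi,\qquad c_*,\kappa>0 .$$
Its samples lie in $C^\alpha(\overline D)$ for all $\alpha<\nu$, and its Cameron–Martin space is $H=H^{\nu+d/2}(D)$. The case $\nu=1/2$ is the isotropic exponential covariance. The *separable exponential prior*, used in the computations of [18], has $c(x)=\sigma^2e^{-\kappa\|x\|_1}$.

In both cases the constant function $1$ lies in $H$. Let $\tau=1/\|1\|_H$, and let $\zeta$ be the measurable linear functional associated with the unit vector $\tau1\in H$ [6]. It is defined on a linear subspace of full measure containing $H$. We have
$$u=u^\circ+\tau\zeta(u),\qquad \zeta(u+s)=\zeta(u)+s/\tau, \tag{2.2}$$
where $\zeta(u)\sim N(0,1)$ is independent of $u^\circ$.

### 2.3 The Large Data Limit

**Assumption A1.** (*Dense Data*) The truth $u^\dagger$ is drawn from $\mu_0$, and $p^\dagger=\mathcal G(u^\dagger)$. The data are $y_i=p^\dagger(x^{(i)})+\eta_i$, where $(x^{(i)})_{i\ge1}$ is dense in $D$ and the $\eta_i$ are i.i.d. $N(0,\sigma_\eta^2)$, independent of $u^\dagger$.

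Let $\mu^m$ be the posterior given $y_1,\dots,y_m$. The posterior mean of the outflow is the ratio $Q_m/Z_m$ of [18], where $Z_m$ is the prior expectation of the likelihood and $Q_m$ is that of the likelihood times $\phi$. Let $\mu^\infty=\mu_0(\,\cdot\mid\mathcal G(u)=p^\dagger)$ be the regular conditional distribution.

**Proposition 2.3.** *Under Assumption A1, almost surely, $\mu^m\to\mu^\infty$ weakly on $C(\overline D)$ and $Q_m/Z_m\to\mathbb E_{\mu^\infty}[\phi]$.*

*Proof.* This is Doob's martingale argument. Given $x\in D$, average the data along a subsequence of points tending to $x$. The averages converge almost surely to $p^\dagger(x)$. Up to null sets, the data therefore generate the same $\sigma$-algebra as $(p^\dagger,\eta)$. Since $\eta$ is independent of $u^\dagger$, martingale convergence gives $\mathbb E_{\mu^m}[F]\to\mathbb E[F(u^\dagger)\mid p^\dagger]$ for every $F\in L^1(\mu_0)$. Apply this to $\phi$ and to a countable convergence-determining family. ∎

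## 3 Identification in the Cube

In this section $d=3$ and $u$ is a Matérn field with $\nu>1$. Write $x=(x_1,x')$, and let $\Delta'$ be the Laplacian in $x'$. Fix a non-integer $\alpha\in(1,\nu)$ and $\varepsilon\in(0,1)$ such that
$$\min(\alpha+1,\,2\alpha-1)\ge\nu+\varepsilon . \tag{3.1}$$
This is possible because $\nu>1$, and it implies $\varepsilon<\alpha-1$.

### 3.1 Local Averages of the Prior

Fix an integer $M>\nu+2$. Let $\mathcal T$ be the span of the functions $\beta(z_1)\,(\Delta')^M\gamma_0(z')$, where $\gamma_0\in C_c^\infty(\mathbb R^2)$ and $\beta$ is bounded, measurable and zero outside $[0,1]$. These functions annihilate polynomials of degree less than $2M$. For $f,g\in\mathcal T$ and $0<h\le1$, define
$$\langle G,f\rangle_h(x')=\int f(z)\,G\big((0,x')+hz\big)\,dz,\qquad U_h^{i,f}=h^{1-\nu}\langle\partial_iu,f\rangle_h,$$
$$\mathcal B_{il}(f,g)=c_*\int_{\mathbb R^3}\xi_i\xi_l\,\hat f(\xi)\,\overline{\hat g(\xi)}\,|\xi|^{-2\nu-3}\,d\xi .$$
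The $U_h^{i,f}$ are jointly stationary Gaussian fields on $\mathbb R^2$.

**Lemma 3.1.** *Let $P_h=U_h^{i,f}U_h^{l,g}$. Then $\mathbb EP_h=\mathcal B_{il}(f,g)+O(h^2)$. Furthermore, with integrals taken over $(0,1)^2$,*
$$\Big|\operatorname{Cov}\Big(\int\chi P_h,\int\chi P_{h'}\Big)\Big|\le C\|\chi\|_{L^2}^2\min(h,h')^2, \tag{3.2}$$
$$\mathbb E\sup_{\|\chi\|_{C^\varepsilon}\le1}\Big|\int\chi\,\big(P_h-\mathcal B_{il}(f,g)\big)\Big|\le Ch^{\varepsilon/2}. \tag{3.3}$$

*Proof.* Every $f\in\mathcal T$ satisfies $|\hat f(\xi)|\le C|\xi'|^{2M}(1+|\xi'|)^{-4M}$. By scaling,
$$\mathbb EP_h=c_*\int\xi_i\xi_l\,\hat f\,\overline{\hat g}\;(h^2\kappa^2+|\xi|^2)^{-\nu-3/2}\,d\xi . \tag{3.4}$$
The last factor differs from $|\xi|^{-2\nu-3}$ by at most $Ch^2|\xi|^{-2\nu-5}$, which gives the first claim.

Let $r$ be the cross-covariance function of a factor of $P_h$ and a factor of $P_{h'}$. Since $\int|\xi|^{-2\nu-1}d\xi_1=C|\xi'|^{-2\nu}$,
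$$|\hat r(\xi')|\le Chh'\rho(h\xi')\rho(h'\xi'),\qquad\rho(\xi')=|\xi'|^{2M-\nu}(1+|\xi'|)^{-4M}.$$
The function $\rho$ is bounded and square integrable on $\mathbb R^2$, so $\|r\|_{L^2}\le C\min(h,h')$. By Wick's formula, the cross-covariance function of $P_h$ and $P_{h'}$ is a sum of two products of such functions $r$. Its $L^1$ norm is thus at most $C\min(h,h')^2$, and Young's inequality gives (3.2).

For (3.3), split $(0,1)^2$ into squares of side $\ell\asymp h^{1/2}$ and replace $\chi$ by its mean on each of them. The expected error of this replacement, uniformly in $\chi$, is at most $C\ell^\varepsilon$. By (3.2), the integral of $P_h-\mathbb EP_h$ over one square has mean modulus at most $C\ell h$. The total is at most $C(\ell^\varepsilon+h/\ell+h^2)$. ∎

### 3.2 Expansion at the Outflow Face

By Lemma 2.1, the following quantities are defined near any compact subset of $\Gamma$, for $i=2,3$:
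$$b=-\frac{\Delta p}{\partial_1p},\qquad a_i=\frac{\partial_ip}{\partial_1p},\qquad A_i=\partial_i\log\partial_1p .$$
They depend on $p$ alone. On $\Gamma$ we have $a_i=0$ and $\partial_1a_i=A_i$. Equation (2.1) reads
$$b=\partial_1u+a_2\,\partial_2u+a_3\,\partial_3u . \tag{3.5}$$

**Lemma 3.2.** *Let $\varphi(z)=\beta(z_1)(\Delta')^M\gamma_0(z')\in\mathcal T$, with $\beta$ smooth on $[0,\infty)$ and $\beta(0)=0$. Put $f=1_{\{z_1>0\}}\Delta\varphi$. Then, almost surely and uniformly on compact subsets of $\Gamma$,*
$$h^{1-\nu}\langle b,f\rangle_h=U_h^{1,f}+h\sum_{i=2,3}\Big(\partial_iu\;U_h^{1,\partial_i\varphi}+A_i\,U_h^{i,z_1f}\Big)+O(h^{1+\varepsilon}).$$
*Here $\partial_iu$ and $A_i$ are evaluated at $(0,x')$, and the implied constant depends on $u$.*

*Proof.* Fix $x_0\in\Gamma$, and put $r=|x-x_0|$ and $e=\partial_1p(x_0)$. Write $\equiv$ for equality up to a polynomial of degree less than $2M$. The functions $a_i$ and $\nabla p$ are $C^\alpha$, so they differ from their Taylor polynomials at $x_0$ by $O(r^\alpha)$. For $\nabla u$ the remainder is $O(r^{\alpha-1})$. The Taylor polynomial of $a_i$ is $A_i(x_0)x_1+O(r^2)$, and that of $\nabla p$ is $(e,0,0)+O(r)$. Multiplying out, we obtain
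$$\begin{aligned}
a_i\,\partial_iu&\equiv A_i(x_0)\,x_1\partial_iu+\partial_iu(x_0)\,a_i+O(r^{\alpha+1}+r^{2\alpha-1}),\\
\partial_ip=a_i\,\partial_1p&\equiv e\,a_i+O(r^{\alpha+1}),\\
-\Delta p=\nabla u\cdot\nabla p&\equiv e\,\partial_1u+O(r^\alpha).
\end{aligned}$$
Both $p$ and $\partial_i\varphi$ vanish on the boundary plane, so Green's formula has no boundary terms:
$$\langle\partial_ip,f\rangle_h=-h^{-1}\langle p,\partial_if\rangle_h=-h\langle\Delta p,\partial_i\varphi\rangle_h .$$
The second and third relations now give $\langle a_i,f\rangle_h=h\langle\partial_1u,\partial_i\varphi\rangle_h+O(h^{\alpha+1})$. Insert this into the first relation, tested against $f$, and use (3.5) and (3.1). ∎

We next choose two test functions whose leading terms are uncorrelated, but whose first corrections detect $\partial_ju$. Fix $j\in\{2,3\}$ and $\gamma=(\Delta')^M\gamma_0$, with $\gamma_0\neq0$ real and radial. Set
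$$\varphi=\beta_0(z_1)\gamma(z'),\qquad\tilde\varphi=\beta_1(z_1)\partial_j\gamma(z').$$
Here $\beta_0$ is as in Lemma 3.2 with $\beta_0'(0)=1$, and $\beta_1\in C_c^\infty(0,1)$ is a probability density. Let $f$ and $\tilde f$ be the Laplacians of $\varphi$ and $\tilde\varphi$ in $\{z_1>0\}$, extended by zero.

**Lemma 3.3.** *We have $\mathbb E[U_h^{1,f}U_h^{1,\tilde f}]=0$ for all $h$. If $\beta_1$ is supported close enough to $0$, there is $c_1>0$ such that*
$$\mathcal B_{11}(\partial_i\varphi,\tilde f)+\mathcal B_{11}(f,\partial_i\tilde\varphi)=c_1\delta_{ij},\qquad i=2,3 .$$

*Proof.* The first claim holds because the integrand in (3.4) is odd in $\xi_j$.

The distributional Laplacian of $\varphi$ on $\mathbb R^3$ is $f+\delta_0(z_1)\gamma(z')$. Hence $\hat f=-|\xi|^2\hat\varphi-\hat\gamma(\xi')$, while $\tilde f=\Delta\tilde\varphi$ holds on all of $\mathbb R^3$. In the sum to be computed, the two terms containing $|\xi|^2\hat\varphi$ cancel. What remains is
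$$c_*\int\xi_i\xi_j\,\hat\gamma(\xi')^2\,\overline{\hat\beta_1(\xi_1)}\;\xi_1^2\,|\xi|^{-2\nu-3}\,d\xi .$$
This is real, and it vanishes for $i\ne j$ by symmetry. As the support of $\beta_1$ shrinks to $0$, $\hat\beta_1\to1$ boundedly. For $i=j$ the integral then has a finite positive limit, by dominated convergence. ∎

### 3.3 Reconstruction and the Limiting Posterior

Fix such a $\beta_1$, and put $c_i=\mathcal B_{i1}(z_1f,\tilde f)+\mathcal B_{1i}(f,z_1\tilde f)$ for $i=2,3$. For $\chi\in C_c^\infty(\Gamma)$ define
$$S_h=h^{1-2\nu}\int_\Gamma\chi\,\langle b,f\rangle_h\langle b,\tilde f\rangle_h,\qquad
\widehat I_n=\frac1{c_1}\Big(\frac1n\sum_{l=n+1}^{2n}S_{2^{-l}}-\int_\Gamma\chi\,(c_2A_2+c_3A_3)\Big).$$
We set $S_h=0$ if $h$ is too large for the averages of $b$ to be defined. For large $n$, the statistic $\widehat I_n$ uses only the pressure in an arbitrarily small neighbourhood of $\operatorname{supp}\chi$.

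**Proposition 3.4.** *Let $I(u)=\int_\Gamma\chi\,\partial_ju$. Then $\widehat I_n-I(u)=O_{\mathbb P}(n^{-1/2})$, and $\widehat I_{n^2}\to I(u)$ almost surely.*

*Proof.* Let $N_h=h^{-1}\int\chi\,U_h^{1,f}U_h^{1,\tilde f}$. Multiplying the two expansions from Lemma 3.2 gives, for small $h$,
$$\begin{aligned}
S_h=N_h&+\sum_{i=2,3}\int\chi\,\partial_iu\,\Big(U_h^{1,\partial_i\varphi}U_h^{1,\tilde f}+U_h^{1,f}U_h^{1,\partial_i\tilde\varphi}\Big)\\
&+\sum_{i=2,3}\int\chi A_i\Big(U_h^{i,z_1f}U_h^{1,\tilde f}+U_h^{1,f}U_h^{i,z_1\tilde f}\Big)+E_h .
\end{aligned}$$
Here $|E_h|\le C(u)h^\varepsilon(1+\sum\int U_h^2)$, the sum running over the finitely many fields that occur. Each $\int U_h^2$ has bounded expectation, so $|E_h|$ is almost surely summable over dyadic $h$.

The random weights $\chi\partial_iu$ and $\chi A_i$ lie in $C^\varepsilon$, and (3.3) is uniform over the unit ball of that space. Together with Lemma 3.3, this yields
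$$\sum_l\Big|S_{2^{-l}}-N_{2^{-l}}-c_1I(u)-\int\chi(c_2A_2+c_3A_3)\Big|<\infty\quad\text{almost surely.}$$
By Lemma 3.3 and (3.2), $\mathbb EN_h=0$ and $|\mathbb E[N_{2^{-l}}N_{2^{-l'}}]|\le C2^{-|l-l'|}$. The average of $n$ consecutive terms $N_{2^{-l}}$ therefore has variance at most $C/n$. Chebyshev's inequality and the Borel–Cantelli lemma finish the proof. ∎

**Theorem 3.5.** *Let $d=3$, and let $\mu_0$ be a Matérn prior with $\nu>1$. There is a set $\Omega$ with $\mu_0(\Omega)=1$ such that any two elements of $\Omega$ with the same pressure differ by a constant.*

*Under Assumption A1, almost surely, $\mu^m$ converges weakly to the law of $u^\dagger+s$, where $s$ is a scalar with distribution $N(-\tau\zeta(u^\dagger),\tau^2)$. Moreover,*
$$\frac{Q_m}{Z_m}\longrightarrow\phi(u^\dagger)\exp\big(\tau^2/2-\tau\zeta(u^\dagger)\big).$$

*Proof.* Take a countable family of functions $\chi\in C_c^\infty(\Gamma)$ that is dense in $L^2(\Gamma)$. Let $\Omega$ consist of those $u\in C^\alpha(\overline D)$ in the domain of $\zeta$ for which $\widehat I_{n^2}\to I(u)$, for all these $\chi$ and for $j=2,3$. Two elements of $\Omega$ with the same pressure have the same tangential gradient on $\Gamma$. They thus differ by a constant on $\Gamma$, and by Lemma 2.2 also in $D$.

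Almost surely, $u^\dagger\in\Omega$ and $\mu^\infty$ is carried by $\Omega\cap\mathcal G^{-1}(p^\dagger)\subset u^\dagger+\mathbb R$. Since $\mathcal G(u)=\mathcal G(u^\circ)$ is independent of $\zeta(u)$, the law of $\zeta$ under $\mu^\infty$ is $N(0,1)$. By (2.2), this identifies $\mu^\infty$. Proposition 2.3 and the identity $\phi(u^\dagger+s)=e^s\phi(u^\dagger)$ give both limits. ∎

The reconstruction also gives a rate for the boundary data.

**Corollary 3.6.** *Suppose in addition that the $x^{(i)}$ are the nodes of dyadically refined uniform grids, listed level by level. If $u$ is drawn from $\mu^m$, then $I(u)-I(u^\dagger)=O_{\mathbb P}((\log m)^{-1/2})$.*

*Proof.* Averaging the data over cubes of side comparable to $m^{-1/6}$ estimates $p^\dagger$ with $L^2$ error $O_{\mathbb P}(m^{-1/6})$. Choose $\delta$ so that $\operatorname{supp}\chi\subset D_{2\delta}$. Project the estimate in $L^2(D_\delta)$ onto the ball of radius $\log m$ in $C^{1+\alpha}(D_\delta)$. By interpolation, the result has $C^2$ error $O_{\mathbb P}(m^{-\lambda})$ for some $\lambda>0$.

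Substitute it for $p^\dagger$ in $\widehat I_n$, with $n=\lfloor\lambda'\log m\rfloor$. This changes $\widehat I_n$ by $O_{\mathbb P}(2^{4\nu n}m^{-\lambda})$, which is a negative power of $m$ if $\lambda'$ is small. We obtain a function of the data within $O_{\mathbb P}((\log m)^{-1/2})$ of $I(u^\dagger)$. It is equally close to $I(u)$, because $u$ and $u^\dagger$ have the same joint law with the data. ∎

**Remark 3.7.** The exceptional set cannot be removed. Let $u$ be a typical prior sample, and let the truth be $u+w$, with $w$ non-constant and $\nabla w\cdot\nabla p=0$. The data are those of $u$, so the posterior collapses onto the line $u+\mathbb R$, which does not contain the truth.

## 4 Non-Identification in the Square

We now take $d=2$. Let $\mathbb T=\mathbb R/2\mathbb Z$. In this section, $C^s$ and $H^{s,q}$ are the Hölder–Zygmund and Bessel potential spaces on $\mathbb T^2$, and $\Delta^{-1}$ is zero on constants.

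### 4.1 Paraproducts and White Noise Coordinates

Let $T_fg$ be Bony's paraproduct, defined with radial cut-offs. For frequencies $l,n\in\pi\mathbb Z^2$,
$$\widehat{T_fg}(l)=\sum_n\theta(l-n,n)\,\hat f(l-n)\,\hat g(n).$$
The symbol $\theta(\xi,n)$ is real, bounded and even in $\xi$. It vanishes unless $|n|\ge1$ and $|\xi|\le|n|/2$, and $|\nabla_n\theta|\le C/|n|$. For a non-integer $\alpha>0$, put $\alpha^*=\min(2\alpha,\alpha+1)$. We use the following standard facts [4, 7].

- **(P1)** For $f\in L^\infty$, $T_f$ is bounded on every $C^s$ and $H^s$. For $f\in C^r$ with $r<0$, it maps $C^s$ to $C^{r+s}$.
- **(P2)** If $f\in C^r$, $g\in C^s$ and $r+s>0$, then $fg-T_fg-T_gf\in C^{r+s}$.
- **(P3)** If $f,g,v\in C^\alpha$, then $T_fT_gv-T_{fg}v$, $[\partial_i\partial_j\Delta^{-1},T_f]v$ and $e^v-T_{e^v}v$ lie in $C^{\alpha^*}$.

All these maps are bounded and multilinear, except the last, which is an everywhere convergent power series in $v$. In particular they are smooth. We write $F=G+C^s$ when $F-G$ lies in $C^s$ and depends smoothly on the data in that norm.

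**Lemma 4.1.** *If $u$, the vector field $J$ and $\nabla\cdot J$ lie in $C^\alpha$, and $V=e^uJ$, then*
$$\Delta^{-1}\nabla\cdot V=\Delta^{-1}\nabla\cdot T_Vu+C^{1+\alpha^*}.$$

*Proof.* Let $k=e^u$. By (P2) and (P3), $V=T_Vu+T_kJ+C^{\alpha^*}$. By (P1), $\nabla\cdot T_kJ=T_k\nabla\cdot J+\sum_iT_{\partial_ik}J_i$ lies in $C^{\alpha^*-1}$. ∎

Both types of prior will be put in the following form.

**Assumption A2.** (*White Noise Coordinates*)

1. The centred Gaussian measure $\mu$, with Cameron–Martin space $H$, lives on a separable Banach space $X$ continuously embedded in $C^\alpha$. Some even power $\|\cdot\|_X^q$ is a continuous polynomial.
2. A subfamily $(f_j)$ of the orthonormal basis of products of sines and cosines spans a closed subspace $L\subset L^2(\mathbb T^2)$.
3. There is an isometry $\mathcal L:L\to H$ with $\|\mathcal Lf\|_\infty\le C\|f\|_{H^{-\varepsilon}}$ for some $\varepsilon>0$.

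Let $W_j$ be the standard normal coordinate of $u$ along $\mathcal Lf_j$. The white noise $W=\sum_jW_jf_j$ lies in $H^{-1-\varepsilon}$, with all moments finite.

For a Matérn prior, let $\mu$ be the law of the periodic field with covariance $\sum_{n\in2\mathbb Z^2}c(x+n)$. Its restriction to $\overline D$ is equivalent to $\mu_0$. Indeed, two centred Gaussian measures are equivalent if they have the same Cameron–Martin space and the difference of their covariance kernels lies in its Hilbert tensor square [15]. Here both spaces are $H^{\nu+1}(D)$, and the difference is $C^\infty$ on $\overline D\times\overline D$.

By Poisson summation, $u=\Lambda^{-1}W$, where $\Lambda$ is a constant multiple of $(\kappa^2-\Delta)^{(\nu+1)/2}$. Choose a non-integer $\alpha<\nu$ with
$$\alpha^*>\nu,\qquad\alpha>\nu-1/2. \tag{4.1}$$
Then choose $a$ and an even integer $q$ with $\alpha+2/q<a<\nu$. Assumption A2 holds with $X=H^{a,q}$, $H=H^{\nu+1}$, $L=L^2$, $\mathcal L=\Lambda^{-1}$ and any $\varepsilon<\nu$.

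For the separable prior, the corresponding choices are made in Appendix A, with $\Lambda=-\Delta$.

### 4.2 Integration by Parts

For a real vector field $V$, define
$$K_V=\Lambda\Delta^{-1}\nabla\cdot T_V\Lambda^{-1}.$$
By (P1), $K_V$ maps $H^s$ to $H^{s+1}$ with norm at most $C\|V\|_\infty$. In two dimensions, this order just fails to make it Hilbert–Schmidt. Its symmetric part behaves better.

**Lemma 4.2.** *For all fields $V$ and all finite sequences of fields $V^{(j)}$,*
$$\|K_V+K_V^*\|_{\mathrm{HS}}\le C\|V\|_{L^2},\qquad\Big\|\sum_jK_{V^{(j)}}f_j\Big\|_{L^2}^2\le C\sum_j\|V^{(j)}\|_{L^2}^2 .$$

*Proof.* The Fourier matrix of $K_V$ is $-i\hat V(l-n)\cdot M(l,n)$, where
$$M(l,n)=\frac{\Lambda(l)}{\Lambda(n)}\,\frac{l}{|l|^2}\,\theta(l-n,n).$$
Since $V$ is real, the matrix of $K_V+K_V^*$ is $-i\hat V(l-n)\cdot(M(l,n)-M(n,l))$. This vanishes unless $|l-n|\le\frac12\max(|l|,|n|)$. In that region, the bound $|\nabla\log\Lambda(n)|\le C/|n|$, the properties of $\theta$ and the mean value theorem give $|M(l,n)-M(n,l)|\le C|l-n|/|n|^2$. Hence
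$$\|K_V+K_V^*\|_{\mathrm{HS}}^2\le C\sum_{\xi\ne0}|\hat V(\xi)|^2|\xi|^2\sum_{|n|\ge|\xi|}|n|^{-4}\le C\|V\|_{L^2}^2 .$$

Now let $f_j$ have frequencies of modulus in $[N,2N)$. Then $K_Vf_j$ has norm at most $C\|V\|_{L^2}/N$ and frequencies of modulus in $[N/2,3N]$. There are $O(N^2)$ such indices, so the Cauchy–Schwarz inequality proves the second bound on each dyadic shell. The contributions of different shells have boundedly overlapping spectra. ∎

**Lemma 4.3.** *Let Assumption A2 hold. Let $V:X\to C(\mathbb T^2)^2$ and $R:X\to H$ be smooth and bounded, with bounded first and second derivatives, and suppose that each $K_{V(u)}$ preserves $L$. Put $B=\mathcal LK_VW+R$. Then there is a constant $C$ such that*
$$\big|\mathbb E_\mu\,DF(u)[B]\big|\le C\sup|F|$$
*for every bounded $C^1$ function $F$ on $C(\mathbb T^2)$ whose derivative grows at most exponentially in $\|u\|_\infty$.*

*Proof.* Let $\mathsf D$ be the Malliavin derivative and $\delta$ its adjoint. For $r=1,2$ and $H^{\otimes r}$-valued $G$, we have [16]
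$$\mathbb E|\delta^rG|^2\le C\sum_{l=0}^r\mathbb E\|\mathsf D^lG\|^2_{\mathrm{HS}}. \tag{4.2}$$
If $G$ is a smooth map from $X$ to a Hilbert space, and $v_1,\dots,v_l$ are independent samples of $\mu$, then
$$\|\mathsf D^lG(u)\|_{\mathrm{HS}}^2=\mathbb E_v\big\|D^lG(u)[v_1,\dots,v_l]\big\|^2\le C\|D^lG(u)\|^2 . \tag{4.3}$$

Let $\mathsf D_j$ be the derivative along $\mathcal Lf_j$, with adjoint $\mathsf D_j^*=W_j-\mathsf D_j$. Put $K_{ij}=\langle K_Vf_j,f_i\rangle$, and let $\Pi_N$ be the orthogonal projection onto the span of $f_1,\dots,f_N$. The field $B_N=\mathcal L\Pi_NK_V\Pi_NW+R$ takes values in $H$, so $\mathbb E\,DF[B_N]=\mathbb E[F\,\delta B_N]$.

We have $K_{ij}W_j=\mathsf D_j^*K_{ij}+\mathsf D_jK_{ij}$, and the operators $\mathsf D_j^*$ commute with each other. Therefore
$$\delta B_N=\sum_{i,j\le N}\mathsf D_i^*\mathsf D_j^*\,\frac{K_{ij}+K_{ji}}2+\delta\Big(\mathcal L\Pi_N\sum_{j\le N}K_{\mathsf D_jV}f_j\Big)+\delta R .$$
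The first term is a double divergence. It is bounded in $L^2(\mu)$, uniformly in $N$, by (4.2), (4.3) and the first estimate of Lemma 4.2. For the second term, apply the second estimate to $V^{(j)}=\mathsf D_jV$ and to its Malliavin derivative, and use (4.2) and (4.3) again. The third term is bounded directly. Hence $|\mathbb E\,DF[B_N]|\le C\sup|F|$.

Finally, $\Pi_NK_V\Pi_NW\to K_VW$ in $H^{-\varepsilon}$. So $B_N\to B$ uniformly on $\mathbb T^2$, with $\|B_N\|_\infty\le C(1+\|W\|_{H^{-1-\varepsilon}})$. Fernique's theorem and dominated convergence complete the proof. ∎

### 4.3 Streamline Directions and the Limiting Posterior

Define the stream function $\psi=\psi(u)\in C^1(\overline D)$ by $\nabla\psi=k\nabla^\perp p$ and $\psi(0,0)=0$, where $\nabla^\perp=(-\partial_2,\partial_1)$. It equals $0$ on the bottom edge and $\phi(u)$ on the top edge, and it is strictly increasing along $\Gamma$. For any smooth $g$, Lemma 2.1 gives
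$$D\mathcal G(u)[g(\psi)]=0 . \tag{4.4}$$

**Lemma 4.4.** *Let $u_0\in X$ and $g\in C_c^\infty(0,\phi(u_0))$. On some ball around $u_0$ there are smooth maps $V$ and $R$, with values in $C(\mathbb T^2)^2$ and $H$, such that $K_V$ preserves $L$ and*
$$g(\psi(u))=\mathcal LK_{V(u)}W+R(u)\quad\text{on }\overline D .$$

*Proof for Matérn priors.* Put $w=g(\psi)$ and $\vartheta=g'(\psi)$. For small $\delta$ and all $u$ in a small ball, both functions vanish outside $D_{2\delta}$. Extend them by zero to the cylinder $\Sigma=[0,1]\times\mathbb T$. Multiply $p$ by a smooth cut-off in $x_2$ that equals one on $D_{2\delta}$ and is supported in $D_\delta$, and extend the product $\tilde p$ in the same way. By Lemma 2.1, the functions $w,\vartheta,\tilde p\in C^{1+\alpha}(\Sigma)$ depend smoothly on $u$.

Extend $\vartheta$ and $\tilde p$ to $\mathbb T^2$ by a bounded linear operator, and set $J=\vartheta\nabla^\perp\tilde p$ and $V=e^uJ$. Then $J$ and $\nabla\cdot J=\nabla\vartheta\cdot\nabla^\perp\tilde p$ lie in $C^\alpha$, and $V=\nabla w$ on $\Sigma$. Since $\mathcal LK_VW=\Delta^{-1}\nabla\cdot T_Vu$, Lemma 4.1 and (4.1) show that
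$$R_1=\Delta^{-1}\nabla\cdot V-\mathcal LK_VW\in C^{1+\alpha^*}\subset H^{\nu+1}.$$

The function $R_2=w-\Delta^{-1}\nabla\cdot V$ is harmonic in the interior of $\Sigma$. Its two boundary traces lie in $C^{1+\alpha}(\mathbb T)$, which embeds in $H^{\nu+1/2}(\mathbb T)$ by (4.1). Regularity for the Dirichlet problem gives $R_2\in H^{\nu+1}(\Sigma)$. Extend $R_2$ to $H^{\nu+1}(\mathbb T^2)$ by a bounded linear operator, and put $R=R_1+R_2$. Every step is smooth in $u$. ∎

The proof for the separable prior is in Appendix A.

**Theorem 4.5.** *Let $d=2$, and let $\mu_0$ be a Matérn prior with any $\nu>0$, or the separable exponential prior. Let Assumption A1 hold, and let $z_1,\dots,z_n$ be distinct points of $\Gamma$. Then, almost surely, $Y(u)=(u(z_1),\dots,u(z_n))$ has a Lebesgue density under $\mu^\infty$.*

*In particular, almost surely, $\mu^\infty$ gives zero mass to every finite-dimensional affine subspace, and*
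$$\lim_{r\downarrow0}\ \limsup_{m\to\infty}\ \mu^m\Big(u:\ \inf_{s\in\mathbb R}\|u-u^\dagger-s\|_\infty\le r\Big)=0 .$$

*Proof.* Fix $u_0\in X$. The values $\psi(u_0)(z_j)$ are distinct points of $(0,\phi(u_0))$. Choose $g_i\in C_c^\infty(0,\phi(u_0))$ equal to $\delta_{ij}$ near the $j$th of them. On a small ball $\mathcal U$ around $u_0$ we have $g_i(\psi(u)(z_j))=\delta_{ij}$, and the maps from Lemma 4.4 are bounded together with two derivatives.

Let $\varrho\ge0$ be a smooth function of $\|u-u_0\|_X^q$, supported inside $\mathcal U$ and positive at $u_0$. Since $K_V$ is linear in $V$, Lemma 4.3 applies to a field that equals $\varrho\,g_i(\psi)$ on $\overline D$. Take $F(u)=f(Y(u),\mathcal G(u))$ with $f\in C_b^1(\mathbb R^n\times H^1(D))$. By (4.4),
$$\big|\mathbb E_\mu[\varrho\,\partial_if(Y,p)]\big|\le C\sup|f|,\qquad i=1,\dots,n .$$

We conclude with a conditional form of Malliavin's criterion for densities [16]. Let $\pi$ be the law of $(Y,p)$ under the finite measure $\varrho\mu$, and let $\pi_t$ be its translate by $t\in\mathbb R^n$ in the first variable. Applying the last bound to translates of $f$ and integrating gives $\|\pi_t-\pi\|_{\mathrm{TV}}\le C|t|$. The mollifications of $\pi$ in the first variable therefore converge to $\pi$ in total variation. Each of them is absolutely continuous with respect to the product of Lebesgue measure and the law of $p$. Hence so is $\pi$.

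Countably many of the open sets $\{\varrho>0\}$ cover $X$. The law of $(Y,p)$ under $\mu$, and thus under $\mu_0$, therefore has a density with respect to this product measure. The first assertion follows from Fubini's theorem.

Apply it to one set of $n$ points for each $n$. The image under $Y$ of an affine space of dimension less than $n$ is a Lebesgue null set, which gives the second assertion. The last one follows from Proposition 2.3 and the portmanteau theorem, since the closed sets in question decrease to the line $u^\dagger+\mathbb R$. ∎

## 5 Conclusions and Further Work

For Matérn priors with differentiable samples, dense pressure data in the flow cell determine the coefficient up to scale in dimensions one and three, but not in dimension two. In the cube, the posterior of the outflow converges to a log-normal law whose log-variance $\tau^2$ depends only on the prior. In the square, which includes the untruncated version of the example in [18], no amount of pressure data fixes the profile of the coefficient along the outflow edge.

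We have not settled the case $d=3$ with $\nu\le1$, where the expansion in Lemma 3.2 is unavailable. We also do not know whether the logarithmic rate in Corollary 3.6 is optimal. Finally, the constant $c_1$ comes entirely from a boundary term. Our reconstruction therefore says nothing about periodic flow on the three-dimensional torus, and it would be interesting to know whether identification holds there.

## Appendix A. Proof of Lemma 4.4 for the Separable Exponential Prior

*Verification of Assumption A2.* Identify functions on $\overline D$ with their extensions to $\mathbb T^2$ that are even in each variable, and take $\mu=\mu_0$. The space $H$ is the tensor square of the Cameron–Martin space of the Ornstein–Uhlenbeck process, whose squared norm is a multiple of $v(0)^2+(2\kappa)^{-1}\int_0^1(v'+\kappa v)^2$ [5].

Let $L$ consist of the functions that are odd in each variable. With $s_i=\operatorname{sgn}x_i$ on $(-1,1)$ and $c_0=(4\kappa\sigma)^{-1}$, set
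$$\mathcal Lf(x)=c_0^{-1}\int_0^{x_1}\!\!\int_0^{x_2}e^{-\kappa(x_1-z_1)-\kappa(x_2-z_2)}f(z)\,dz_2\,dz_1,\qquad x\in\overline D,$$
$$\mathcal Dv=c_0\big(\partial_1\partial_2v+\kappa\,\partial_1(s_2v)+\kappa\,\partial_2(s_1v)+\kappa^2s_1s_2v\big).$$
For $v\in H$, $\mathcal Dv$ is the odd extension of $c_0(\partial_1+\kappa)(\partial_2+\kappa)v$. It follows that $\mathcal L:L\to H$ is an isometry with adjoint $\mathcal D$, and so $W=\mathcal Du$. Indicators of rectangles are uniformly bounded in $H^{1/4}$, so we may take $\varepsilon=1/4$.

Put $\omega=\Delta^{-1}\partial_1\partial_2u$. Then, for $1<q<\infty$,
$$c_0\,\omega-\Delta^{-1}W\in H^{1,q},\quad\text{with norm at most }C\|u\|_\infty . \tag{A.1}$$
White noise lies in $H^{s,q}$ for all $s<-1$, so almost surely $\omega\in H^{s,q}$ for all $s<1$. Also $u\in C^s$ for all $s<1/2$. Fix an even $q>40$. Let $X$ be the space of functions, even in each variable, for which
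$$\|u\|_X^q=\|u\|^q_{H^{9/20,q}}+\|\omega\|^q_{H^{9/10,q}}<\infty .$$
Assumption A2 holds with $\alpha=2/5$, and $\omega\in C^{2\alpha}$ for every $u\in X$.

*First expansion.* Let $w=g(\psi)$. It vanishes near the horizontal edges and satisfies $\partial_1w=0$ on the vertical ones, so its even extension lies in $C^{1+\alpha}$. Put $V=\nabla w$ and $J=e^{-u}V$. Then $\nabla\cdot J$ is the even extension of $g''(\psi)k|\nabla p|^2$ and lies in $C^\alpha$. With $\Lambda=-\Delta$ we have $K_V=\nabla\cdot T_V\Delta^{-1}$, which preserves $L$ by parity.

Let $u_i=\Delta^{-1}\partial_i^2u\in C^\alpha$. Then $u-u_1-u_2$ is constant, $\partial_2u_1=\partial_1\omega$ and $\partial_1u_2=\partial_2\omega$. By Lemma 4.1 and (P3),
$$V_i=\sum_jT_{V_j}\partial_i\partial_j\Delta^{-1}u+C^{2\alpha}=T_{V_i}u_i+C^{2\alpha}.$$
Set $v_i=e^{-u_i}V_i$. Modulo $C^{2\alpha}$, its two paraproducts are $T_{v_i}u_i$ and $-T_{v_i}u_i$, by (P3). Hence $v_i\in C^{2\alpha}$ by (P2).

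*Second expansion.* Write $\simeq$ for equality modulo $C^{3\alpha-1}=C^{1/5}\subset L^2$. For $f\in C^\alpha$ and $v\in C^{2\alpha}$, (P1) and (P2) show that $f\,\partial_jv$ is well defined and that $f\,\partial_jv\simeq\partial_jT_fv$. The product and chain rules used below follow by mollifying $u$ and $v_i$, since these products remain continuous for slightly smaller $\alpha$.

Put $P_i=T_{e^{u_i}}v_i$ and $S_i=T_{V_i}\omega$. Differentiating $V_i=e^{u_i}v_i$ gives
$$\begin{aligned}
\partial_1\partial_2w&=e^{u_1}\partial_2v_1+V_1\partial_1\omega\simeq\partial_2P_1+\partial_1S_1,\\
\partial_1\partial_2w&=e^{u_2}\partial_1v_2+V_2\partial_2\omega\simeq\partial_1P_2+\partial_2S_2 .
\end{aligned}$$
Since $J$ is a constant multiple of $(e^{-u_2}v_1,\,e^{-u_1}v_2)$, we also have
$$0\simeq k\,\nabla\cdot J\simeq\partial_1P_1+\partial_2P_2-\partial_2S_1-\partial_1S_2 .$$
Apply $\partial_1^2$ to the first relation and $\partial_2^2$ to the second, and add them. Eliminating $P_1$ and $P_2$ with the third relation gives
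$$\Delta\,\partial_1\partial_2w=\Delta(\partial_1S_1+\partial_2S_2)+C^{3\alpha-3}.$$
Thus $\partial_1\partial_2w\simeq\nabla\cdot T_V\omega$.

By (A.1) and (P1), the remainder $r=\mathcal Dw-K_VW$ lies in $L^2$ and depends smoothly on $u$. By parity it lies in $L$. Finally,
$$w=\mathcal L\mathcal Dw+e^{-\kappa x_1}w(0,x_2)\quad\text{on }\overline D .$$
This identity holds for smooth functions that vanish near $x_2=0$. It passes to $w$ by mollification, because $w\in C^1$ and $\partial_1\partial_2w\in C^{-1/5}\subset H^{-1/4}$. The last term belongs to $H$, so the lemma holds with $R=\mathcal Lr+e^{-\kappa x_1}w(0,x_2)$. ∎
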